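# Three-Input Privacy Predicates and the Protection of Many Individuals at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy guarantees are usually stated for one individual, while the worst breaches expose many. Do the guarantees of independent individuals multiply? We first show that, among definitions that compare two neighboring datasets and satisfy the axioms of Kifer and Lin, only those implying pure differential privacy can protect a whole dataset. Under every other one, $o(n)$ bits of side information let a permitted mechanism reveal all $n$ records. We then show that a predicate on three inputs avoids this dichotomy. The resulting definition equals Rényi differential privacy for one person, and we characterize it axiomatically. Our main theorem is that its guarantee multiplies exactly: the order-$\alpha$ information about any $m$ independent records is at most $m\epsilon$. Gaussian noise on sums, the exponential mechanism with additive scores, and private stochastic gradient descent satisfy the definition with their usual Rényi parameters. As an application of the method, $O((\sqrt k+\log(1/\beta))/\gamma^2)$ samples suffice to answer $k$ adaptive statistical queries with error $\gamma$ and failure probability $\beta$. This is optimal for constant $\gamma$.

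## 1 Introduction

A data publisher who adopts a privacy definition makes a promise to each person in the data. The publisher also needs to know that the dataset as a whole will not be exposed. This should remain true when a little information escapes the formal accounting, for example through exact totals or through parameters tuned on the raw data.

Pure differential privacy gives both assurances, but its error on $k$ counting queries grows linearly in $k$ [17]. Relaxations reduce the error to order $\sqrt k$. Kifer and Lin [18] asked which relaxations are consistent. They considered predicates on the probabilities that two neighboring datasets assign to an event, and showed that two axioms force these predicates to come from concave functions. They also argued that an output is best understood as a likelihood function. Can a relaxation reach error $\sqrt k$ and still protect the whole dataset?

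Our first result says that this is impossible with two inputs. Every neighbor-based definition satisfying the two axioms either implies pure differential privacy or allows $o(n)$ bits of side information to be turned into the entire dataset.

Our second and main result says that it is possible with three. We use the predicate
$$b^\alpha\le e^{(\alpha-1)\epsilon}a^{\alpha-1}c,$$
where $a$ and $b$ are the probabilities of an event when a person is absent and present. The number $c$ is its probability on a third input, such as one in which that person counts $\alpha$ times. The predicate is homogeneous, so it is a property of likelihood functions. We prove that the Rényi guarantee it gives to one person multiplies exactly over independent people. The proof is short once the predicate is in hand.

This guarantee requires no change to the standard mechanisms built on sums. In particular, the number that a Rényi accountant reports for private stochastic gradient descent (DP-SGD), multiplied by $n$, bounds the Rényi information about a training set of $n$ independent records. The bound is sharp. Our third result uses the same inequality to obtain the optimal dependence on the failure probability in adaptive data analysis.

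Section 2 contains the impossibility result, the new definition and the main theorem. Section 3 treats mechanisms and applications. Earlier work is discussed in Section 4, and the proofs are in the appendices.

## 2 Reasoning About Many Individuals

Let $\mathcal X$ be a finite set of records. None of our upper bounds depends on its size. A dataset is an element of $(\mathcal X\cup\{\bot\})^n$, where $\bot$ marks an absent person. Two datasets are neighbors if they differ in one coordinate. A mechanism $\mathfrak M$ has output distributions $P(O\mid x)$ with densities $f(o\mid x)$. Logarithms are natural, and for $\alpha>1$,
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int f_P^\alpha f_Q^{1-\alpha}.$$

The axioms of [18] are *transformation invariance* and *convexity*. They require a privacy definition to be closed under post-processing and under a data-independent random choice between mechanisms.

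**Definition 2.0.1.** (Neighbor-based definition). *Let $\mathcal S$ be a nonempty set of pairs of distributions that is closed under swapping the two members, common post-processing, and mixtures. A mechanism satisfies $\mathcal S$ if its output distributions on any two neighbors form a pair in $\mathcal S$.*

This covers the consistent predicates of [18] for this neighbor relation. It also covers Rényi [22], concentrated [6] and Gaussian [10] differential privacy.

**Definition 2.0.2.** (Release with side information). *A release with $\ell$ bits of side information consists of mechanisms $\mathfrak M_z$, $z\in\{0,1\}^\ell$, run on the same dataset with arbitrarily coupled coins, and an index $Z$ that may depend on the dataset and on all the coins. The attacker sees $Z$ and the output of $\mathfrak M_Z$.*

This includes bits that leak during an interaction and influence the later queries. In that case $\mathfrak M_z$ is the interaction with the leaked bits fixed to $z$.

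### 2.1 The Limits of Two Inputs

**Theorem 2.1.1.** *Let $\mathcal S$ be a neighbor-based definition that does not imply $\epsilon$-differential privacy for any finite $\epsilon$. For every $\kappa>0$ and all large $n$, there is a release with at most $\kappa n$ bits of side information such that:*

1. *every $\mathfrak M_z$ satisfies $\mathcal S$, and $Z$ is a function of the dataset;*
2. *on every $x\in\{0,1\}^n$, the output equals $x$ with probability at least $1-\kappa$.*

*For Rényi differential privacy with fixed $\alpha>1$ and $\epsilon>0$, $O(\log^2n)$ bits suffice.*

Appendix A gives the proof, which extends an example of Rogers et al. [24] for $(\epsilon,\delta)$-differential privacy.

### 2.2 Axioms for Likelihood Predicates

Let $f_t$ be the Gaussian density with mean $t$ and variance $\sigma^2$. At every point,
$$f_1^\alpha=e^{\alpha(\alpha-1)/(2\sigma^2)}f_0^{\alpha-1}f_\alpha .$$
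The usual analysis integrates this identity and discards $f_\alpha$. We keep $f_\alpha$ as the response to a third input.

For each $x\in\mathcal X$ introduce a symbol $x^*$, its *witness*. Put $\bot^*=\bot$ and $\overline{\mathcal X}=\mathcal X\cup\mathcal X^*\cup\{\bot\}$.

**Definition 2.2.1.** (Witnessed privacy). *Let $\alpha>1$ and $\epsilon\ge0$. A mechanism is $(\alpha,\epsilon)$-witnessed if it extends to a mechanism on $\overline{\mathcal X}^{\,n}$ such that*
$$P(O\mid x,s_{-i})^\alpha\le e^{(\alpha-1)\epsilon}\,P(O\mid\bot,s_{-i})^{\alpha-1}\,P(O\mid x^*,s_{-i})\tag{1}$$
*for every event $O$, person $i$, record $x$ of that person, and setting $s_{-i}\in\overline{\mathcal X}^{\,n-1}$ of the others.*

The extension is used only in the analysis. It is essential that (1) also holds when other people are in their witness states.

**Proposition 2.2.2.**

1. *Condition (1) holds for all events if and only if it holds for the densities at almost every output.*
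2. *Witnessed privacy satisfies transformation invariance and convexity.*
3. *An adaptive composition of $(\alpha,\epsilon_t)$-witnessed mechanisms is $(\alpha,\epsilon)$-witnessed if $\sum_t\epsilon_t\le\epsilon$ on every transcript.*
4. *Every $\epsilon$-differentially private mechanism is $(\alpha,\epsilon)$-witnessed.*
5. *Condition (1) implies $D_\alpha(P(\cdot\mid x,s_{-i})\|P(\cdot\mid\bot,s_{-i}))\le\epsilon$. For $n=1$, this bound is equivalent to being $(\alpha,\epsilon)$-witnessed.*

The definition compares presence with absence in one direction, an asymmetry that the framework of [18] allows. A publisher may impose the usual Rényi bound in the other direction as well.

Could a predicate with more inputs admit more mechanisms? Let $V\supseteq\mathcal X\cup\{\bot\}$ be any finite set of states, and let $K_t\subseteq[0,\infty)^V$ for $t\geq0$. A mechanism on $V^n$ *satisfies $K_t$* if $(P(O\mid v,s_{-i}))_{v\in V}\in K_t$ for all $O$, $i$ and $s_{-i}$.

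**Axiom 2.2.3.** (Likelihood). *Each $K_t$ is a closed convex cone containing the all-ones vector.*

Closure under addition permits outputs to be merged. Closure under scaling says that an output is judged by its likelihood ratios, however rare it is.

**Axiom 2.2.4.** (Composition). *The coordinatewise product of a vector in $K_s$ and a vector in $K_t$ lies in $K_{s+t}$.*

**Axiom 2.2.5.** (Nondegeneracy). *Some $K_{t_0}$ contains $[1/2,1]^V$.*

Call the family *$\alpha$-sound* if, for all $t$, every one-person mechanism satisfying $K_t$ has $D_\alpha(P(\cdot\mid x)\|P(\cdot\mid\bot))\le t$ for all $x\in\mathcal X$.

**Theorem 2.2.6.** *A mechanism is $(\alpha,\epsilon)$-witnessed if and only if it is the restriction of a mechanism satisfying $K_\epsilon$ for some $\alpha$-sound family that obeys Axioms 2.2.3–2.2.5.*

Thus (1) is the most permissive predicate of this kind. Proposition 2.2.2 and Theorem 2.2.6 are proved in Appendix B.

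### 2.3 The Product Theorem

Let $X$ be a random dataset in which $m$ coordinates are independent, with arbitrary distributions, and the rest are fixed. Form $Y$ by replacing each of the $m$ random coordinates, independently, by its witness with probability $1/\alpha$ and by $\bot$ otherwise.

**Theorem 2.3.1.** (Product theorem). *Let $\mathfrak M$ be $(\alpha,\epsilon)$-witnessed. Let $Q$, with density $f_Q$, be the output distribution of its extension on $Y$. For almost every output $o$,*
$$\big(\mathbb E\,f(o\mid X)^\alpha\big)^{1/\alpha}\le e^{(1-1/\alpha)m\epsilon}f_Q(o).\tag{2}$$
*Consequently,*
$$D_\alpha\big(P_{X,\mathfrak M(X)}\,\big\|\,P_X\times Q\big)\le m\epsilon.\tag{3}$$

This is the bound we would have if each person's record went through a separate Rényi-private channel. Here the mechanism may pool the records and adapt to its own outputs.

**Corollary 2.3.2.** *Let $X$ be as above.*

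1. *Consider a release of $(\alpha,\epsilon)$-witnessed mechanisms with $\ell$ bits of side information. Let $E$ be an event depending on $X$ and on the attacker's view. Suppose that $E$ has probability at most $p_0$ over $X$ for each fixed view. Then*
$$\Pr[E]\le2^\ell\,(e^{m\epsilon}p_0)^{1-1/\alpha}.$$
2. *Let $W$ be the output of one $(\alpha,\epsilon)$-witnessed mechanism, with marginal density $\bar f$. With probability at least $1-\beta$,*
$$\log\frac{f(W\mid X)}{\bar f(W)}\le m\epsilon+\frac{\alpha}{\alpha-1}\log\frac2\beta .$$

Both results are proved in Appendix C.

For example, suppose that each record can be guessed in advance with probability at most $p$. The standard Rényi bound for reconstructing one record is $(e^\epsilon p)^{1-1/\alpha}$ [2]. Part 1 bounds the probability of reconstructing $m$ records by $2^\ell$ times its $m$-th power. For uniform bits and fixed $\epsilon<\log2$, recovering the dataset therefore takes $\Omega(n)$ bits of side information, against $O(\log^2 n)$ in Theorem 2.1.1.

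## 3 Reasoning About Accuracy

A stronger definition is useful only if accurate mechanisms satisfy it. We now construct witnesses for the standard ones.

### 3.1 Mechanisms with Witnesses

**Definition 3.1.1.** (Curved mechanism). *Suppose that a mechanism accepts weights $w\in[0,\infty)^n$ along with the records, has positive densities, and ignores $x_i$ when $w_i=0$. On a dataset it gives weight 1 to those present and 0 to those absent. It is $\rho$-curved if*
$$w_i\mapsto\log f(o\mid x,w)+\rho w_i^2$$
*is convex for all $i$, $o$, $x$ and all values of the other weights.*

**Example 3.1.2.** (Gaussian noise). Release $\sum_iw_ig_i(x_i)+N(0,\sigma^2I)$, where $\|g_i(x_i)\|_2\le1$. The second derivative of $\log f$ in $w_i$ is $-\|g_i(x_i)\|_2^2/\sigma^2$. So we may take $\rho=1/(2\sigma^2)$.

**Example 3.1.3.** (Exponential mechanism). Choose $o$ with probability proportional to $\exp(\eta\sum_iw_iu(o,x_i))$, where $u\in[0,1]$. The second derivative is $-\eta^2\operatorname{Var}(u(\cdot,x_i))\ge-\eta^2/4$. So $\rho=\eta^2/8$, which is the known concentrated privacy parameter [7].

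**Example 3.1.4.** (Sparse vector). Let $s_t=\eta(\sum_iw_iu_t(x_i)-\theta_t)$ for $t\le k$, where $u_t\in[0,1]$. Draw independent standard Gumbel variables $G_0,\dots,G_k$, and report the first $t$ with $s_t+G_t>G_0$. Put $Z_t=1+\sum_{j\le t}e^{s_j}$. The probability of no report through time $t$ is $1/Z_t$, so the probability of reporting $t$ is $e^{s_t}/(Z_{t-1}Z_t)$. Each $\log Z_t$ has second derivative at most $\eta^2/4$. So $\rho=\eta^2/4$, whatever the value of $k$.

**Theorem 3.1.5.** *A $\rho$-curved mechanism is $(\alpha,\alpha\rho)$-witnessed for every $\alpha>1$. If each record is first retained independently with probability $p$, then for every integer $\alpha\ge2$ the result is $(\alpha,\epsilon)$-witnessed with*
$$\epsilon=\frac1{\alpha-1}\log\sum_{j=0}^\alpha\binom\alpha jp^j(1-p)^{\alpha-j}e^{\rho j(j-1)}.\tag{4}$$

In particular, $k$ counting queries can be answered with noise of standard deviation $\sqrt{\alpha k/(2\epsilon)}$. For Gaussian noise, (4) is the exact Rényi parameter of the sampled Gaussian mechanism [23]. Hence $T$ steps of DP-SGD [1] with Poisson sampling are witnessed with $T$ times this value, even when all iterates are released.

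**Theorem 3.1.6.** (Sharpness). *Fix $n,T,p,\sigma$ and an integer $\alpha\ge2$. Let $\epsilon$ be $T$ times (4), with $\rho=1/(2\sigma^2)$. Then*
$$\sup\ \inf_Q\ D_\alpha\big(P_{X,\mathfrak M(X)}\|P_X\times Q\big)=n\epsilon,$$
*where the supremum is over record sets, product distributions, and adaptive compositions of $T$ sampled mechanisms from Example 3.1.2.*

The proofs are in Appendix D. Some restriction on the queries, such as our restriction to sums, is unavoidable; see the end of Appendix A.

### 3.2 Applications

Suppose that DP-SGD is run on $n$ i.i.d. records and the resulting model is evaluated with a loss in $[0,1]$. Apply Corollary 2.3.2 with $\alpha=2$, taking $p_0$ from Hoeffding's inequality. With probability at least $1-\beta$,
$$|\text{training loss}-\text{population loss}|\le\sqrt{\frac{Tp^2(e^{1/\sigma^2}-1)}2+\frac{\log(2^{\ell+1}/\beta)}n}.$$
This holds even if the model is picked from $2^\ell$ such runs by inspecting the training data. The failure probability enters only through the ordinary sampling term.

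Next let $X_1,\dots,X_n$ be i.i.d. with distribution $\mu$. An analyst adaptively chooses $\phi_1,\dots,\phi_k:\mathcal X\to[0,1]$ and wants the means $\mu(\phi_t)$. We answer
$$a_t=\frac1n\sum_i\phi_t(X_i)+\frac\gamma2U_t,\tag{5}$$
where the $U_t$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$.

**Theorem 3.2.1.** *There is an absolute constant $C$ such that the following holds for all $k\ge1$ and $\gamma,\beta\in(0,1)$. If*
$$n\ge C\,\frac{\sqrt k+\ell+\log(1/\beta)}{\gamma^2},$$
*then against every analyst with $\ell$ bits of side information, the answers (5) satisfy $\max_t|a_t-\mu(\phi_t)|\le\gamma$ with probability at least $1-\beta$.*

The proof, in Appendix E, compares the bounded noise with a likelihood function that satisfies (1).

Take $\ell=0$, a small constant $\gamma$, small $\beta$ and a large record set. The bound is then optimal among all mechanisms: $\Omega(\sqrt k)$ samples are necessary by [26], and $\Omega(\log(1/\beta))$ are necessary to estimate one coin. Dagan and Kur [9] obtained $O(\sqrt{k\log(1/(\gamma\beta))}/\gamma^2)$. At $\beta=e^{-\sqrt k}$, Theorem 3.2.1 lowers this from order $k^{3/4}$ to order $k^{1/2}$.

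## 4 Related Work

The axioms, the use of predicates, and the emphasis on likelihood functions come from Kifer and Lin [18]. The same authors studied cones of likelihood functions in [20]. Other axiomatic treatments include [5, 27]. Kifer and Machanavajjhala [19] showed that exact releases can undermine later private ones.

For independent records, mutual information bounds that are linear in $n$ are known [6, 14]. These correspond to order one and do not give exponentially small failure probabilities. Dwork et al. [11] bounded max-information, the quantity in Corollary 2.3.2(2), under pure differential privacy. Rogers et al. [24] treated approximate privacy. When their bound is applied to Gaussian noise, the privacy term is multiplied by $\log(1/\beta)$, whereas in ours the two terms add. The coding idea in Appendix A is theirs. Bounds on guessing many records also underlie one-run auditing [25].

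The Gaussian identity in Section 2.2 and the expansion behind (4) are standard [6, 22, 23]. What we add is a witness that is consistent across all individuals. Lemma C.1 is in the spirit of Finner's inequality [15] and of the tensorization of hypercontractive inequalities. The step from Rényi information to probabilities of events follows Esposito et al. [12].

For adaptive data analysis, see [3, 4, 9]. Comparing an algorithm with its run on part of the sample is familiar from data-dependent priors [21]. The cosine density was proposed for privacy in [13]. Recent work improves the dependence on $\gamma$: Lyu's mechanism, as described in [8], uses $\tilde O(\sqrt k/\gamma+\gamma^{-4})$ samples; see also [16]. Theorem 3.2.1 does not match that dependence. Its gains are the additive dependence on $\log(1/\beta)$ and $\ell$, and the absence of other logarithmic factors.

## 5 Conclusions

With two inputs, a consistent privacy definition must choose between linear error and vulnerability to a small leak. A homogeneous predicate on three inputs removes this choice, and widely used mechanisms already satisfy it. We leave open whether a two-directional witnessed definition can retain full amplification by sampling. It would also be interesting to combine Theorem 3.2.1 with the best dependence on $\gamma$.

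## Appendix A: Neighbor-Based Definitions

Call a pair $(P,Q)$ *$(\eta,\delta)$-close* if $P(O)\le e^\eta Q(O)+\delta$ and $Q(O)\le e^\eta P(O)+\delta$ for all $O$.

**Lemma A.1.** *Suppose that the likelihood ratios of pairs in $\mathcal S$ are unbounded. There is $\eta\in(0,1]$ with the following property. For every $R\ge2e$ there is $\delta>0$ such that $\mathcal S$ contains every $(\eta,\delta)$-close pair on a finite set whose likelihood ratios lie in $[1/R,R]$.*

*Proof.* Let $K\subseteq[0,1]^2$ be the set of parameters of the Bernoulli pairs in $\mathcal S$. It is convex and contains the diagonal. It is invariant under swapping coordinates and under $(a,b)\mapsto(1-a,1-b)$. Since it has a point off the diagonal, it contains a neighborhood of $(\frac12,\frac12)$.

Put $u_1=(e^\eta,1)$ and $u_2=(1,e^\eta)$. Choose $\eta$ so small that
$$z_0=\frac{2u_1}{1+e^\eta}-\big(\tfrac12,\tfrac12\big)$$
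is interior to $K$.

Given $R$, put $v_1=(R,1)$ and $v_2=(1,R)$. By assumption, $K$ contains a point $(a,b)$ with $a>Rb$. Its convex combinations with $(0,0)$ and $(1,1)$ include $tv_1$ for all small $t\ge0$. By symmetry, $tv_2\in K$ as well.

Let $(P,Q)$ be a pair as in the statement. Write each vector $(P(o),Q(o))$ as a nonnegative combination of two consecutive vectors in the list $v_1,u_1,u_2,v_2$. Summing over $o$ gives
$$s_1u_1+s_2u_2+t_1v_1+t_2v_2=(1,1),\qquad t_1,t_2\le\frac{\delta}{R-e^\eta}\le\delta .$$
These four terms define a pair with outputs $1,2,3,4$, of which $(P,Q)$ is a post-processing. It suffices to show that this pair is in $\mathcal S$.

Let $y=(\frac12,\frac12)-t_1v_1-t_2v_2$ and $z=2s_1u_1-y$. As $\delta\to0$ we have $z\to z_0$ uniformly. So for small $\delta$ the points $z$, $4t_1v_1$ and $4t_2v_2$ lie in $K$. Mix the corresponding coins as follows.

- With probability $1/2$, toss $z$. Output 1 on heads and 2 on tails.
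- With probability $1/4$ for each $j\in\{1,2\}$, toss $4t_jv_j$. Output $j+2$ on heads, and a uniform element of $\{1,2\}$ on tails.

Outputs 3 and 4 have probability vectors $t_1v_1$ and $t_2v_2$. Output 1 has $(z+y)/2=s_1u_1$, and output 2 has the remainder. ∎

*Proof of Theorem 2.1.1.* Fix $\eta\in(0,1]$ and an integer $\Delta$ with $3\le\Delta\le n$. Let $d$ be Hamming distance. Color $\{0,1\}^n$ greedily with at most $\sum_{j<\Delta}\binom nj$ colors, so that distinct words of the same color are at distance at least $\Delta$. The side information is the color of the dataset.

For a color class $C$, put $L=2\log(e^2n/\Delta)$ and define a mechanism on $\{0,1,\bot\}^n$ in two steps.

1. Continue with probability $1/(1+e^{\eta(d(x,C)-\Delta/8)})$. Otherwise output "fail".
2. Output $c\in C$ with probability proportional to $e^{-Ld(x,c)}$.

Step 1 is $\eta$-differentially private and Step 2 is $2L$-differentially private. So all likelihood ratios between neighbors are at most $e^{1+2L}=e^9(n/\Delta)^4$.

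Suppose that $d(x,c_0)\le\Delta/4$ for some $c_0\in C$. Any other $c\in C$, at distance $r\ge\Delta$ from $c_0$, has $d(x,c)-d(x,c_0)\ge r/2$. Step 2 therefore misses $c_0$ with probability at most
$$\sum_{r\ge\Delta}(en/r)^re^{-Lr/2}\le2e^{-\Delta}.\tag{6}$$
In particular, an input $x\in C$ is returned with probability at least $1-e^{-\eta\Delta/8}-2e^{-\Delta}$.

Now take two neighbors. If both are within $\Delta/4$ of $C$, they have the same nearest word and (6) applies to both. Otherwise both are farther than $\Delta/4-1$ from $C$, and each passes Step 1 with probability at most $3e^{-\eta\Delta/8}$. In either case, replacing Step 2 by a suitable constant changes each output distribution by at most $3e^{-\eta\Delta/8}$ in total variation. The pair is therefore $(\eta,\delta)$-close with $\delta=12e^{-\eta\Delta/8}$.

For a general $\mathcal S$, take $\eta$ from Lemma A.1 and $\Delta=\lceil\lambda n\rceil$, where $\lambda<1/2$ has binary entropy $H(\lambda)<\kappa$. The ratios are at most the constant $e^9\lambda^{-4}$, while $\delta\to0$. So the mechanisms satisfy $\mathcal S$ for large $n$. The color takes at most $H(\lambda)n+1$ bits.

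For Rényi privacy, take $\eta=\min(1,\epsilon/4)$. For a pair $(P,Q)$ as above, the set where $P>e^{2\eta}Q$ has $P$-probability at most $\delta/(1-e^{-\eta})$. Hence
$$\sum_oP(o)^\alpha Q(o)^{1-\alpha}\le e^{2\eta(\alpha-1)}+(e^9n^4)^{\alpha-1}\frac{\delta}{1-e^{-\eta}}.$$
This is at most $e^{(\alpha-1)\epsilon}$ when $\Delta$ is a large enough multiple of $\log n$. The color then takes $O(\log^2n)$ bits. ∎

The same coloring explains the restriction to sums. The query $\min\{\Delta,\,d(x,\{c\in C:c_j=1\})\}$ has sensitivity one. For $x\in C$ it equals $0$ or $\Delta$ according to the value of $x_j$. So any mechanism that answers $n$ arbitrary sensitivity-one queries with error $o(n)$ reveals the dataset, given $o(n)$ bits of side information.

## Appendix B: Characterizing Witnessed Privacy

Let $\mathcal C_{\alpha,\epsilon}$ be the set of nonnegative triples $(a,b,c)$ with
$$b\le e^{(1-1/\alpha)\epsilon}a^{1-1/\alpha}c^{1/\alpha}.$$
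The right side is continuous, concave and homogeneous, so $\mathcal C_{\alpha,\epsilon}$ is a closed convex cone. In particular, it is closed under averaging.

*Proof of Proposition 2.2.2.* A closed convex cone in $\mathbb R^3$ is defined by countably many homogeneous linear inequalities. Each holds for all events exactly when it holds for the densities almost everywhere. This proves part 1.

Post-processing and mixing form nonnegative combinations and integrals of triples in the cone, which proves part 2. For part 3, compose the extensions. The density of a transcript is a product of conditional densities, and the inequalities (1) multiply. For part 4, treat $x^*$ as $x$.

For part 5, integrate $f_x^\alpha f_\bot^{1-\alpha}\le e^{(\alpha-1)\epsilon}f_{x^*}$. Conversely, when $n=1$, let $f_{x^*}$ be proportional to $f_x^\alpha f_\bot^{1-\alpha}$. ∎

*Proof of Theorem 2.2.6.* The cones defined by (1) on $V=\overline{\mathcal X}$ obey the three axioms, and they are sound by part 5. This proves one direction.

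For the other, fix a sound family and $x\in\mathcal X$. The cones are nested, by Axioms 2.2.3 and 2.2.4. Let $\varphi(u)=u_x^\alpha u_\bot^{1-\alpha}$, with value $0$ if $u_x=0$ and $\infty$ if $u_x>0=u_\bot$. For $y\in[0,\infty)^V$ define
$$\Phi(y)=\sup\Big\{\sum_j\varphi(u^j):\ u^j\in K_\epsilon,\ \sum_ju^j\le y\Big\},$$
where the supremum is over finite families.

We claim that $\Phi(\mathbf 1)\le e^{(\alpha-1)\epsilon}$. Given a family with $\sum_ju^j\le\mathbf 1$, take the vectors $\frac12u^{j_1}\cdots u^{j_r}$ as the rows of a one-person mechanism. Add one more row so that the rows sum to $\mathbf 1$. That row lies in $[1/2,1]^V$, so the mechanism satisfies $K_{\max(r\epsilon,t_0)}$. Soundness with $r=1$ shows that every $\varphi(u^j)$ is finite. For general $r$ it gives
$$\frac12\Big(\sum_j\varphi(u^j)\Big)^r\le e^{(\alpha-1)\max(r\epsilon,t_0)}.$$
Taking $r$-th roots and letting $r\to\infty$ proves the claim.

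The function $\Phi$ is nonnegative, monotone, homogeneous and superadditive. It is therefore finite and concave. Let $\nu$ be a supergradient at $\mathbf 1$. Homogeneity gives
$$\Phi(y)\le\langle\nu,y\rangle,\qquad\langle\nu,\mathbf 1\rangle=\Phi(\mathbf 1)\ge1 .$$
Since $\Phi\ge0$, we have $\nu\ge0$. Thus $\pi_x=\nu/\Phi(\mathbf 1)$ is a distribution on $V$, and
$$\varphi(u)\le e^{(\alpha-1)\epsilon}\langle\pi_x,u\rangle\qquad\text{for all }u\in K_\epsilon.\tag{7}$$

Given a mechanism satisfying $K_\epsilon$, interpret each occurrence of $x^*$ as an independent state drawn from $\pi_x$. Averaging over the states of the others keeps a person's vector of probabilities in $K_\epsilon$. Then (7) is exactly (1). ∎

## Appendix C: Proof of the Product Theorem

**Lemma C.1.** *Let $g:\overline{\mathcal X}^{\,m}\to[0,\infty)$. Suppose that $(g(\bot,s_{-i}),g(x,s_{-i}),g(x^*,s_{-i}))\in\mathcal C_{\alpha,\epsilon}$ for all $i$, $x$ and $s_{-i}$. Let $X$ have independent coordinates in $\mathcal X\cup\{\bot\}$, and form $Y$ as in Section 2.3. Then*
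$$\big(\mathbb E\,g(X)^\alpha\big)^{1/\alpha}\le e^{(1-1/\alpha)m\epsilon}\,\mathbb E\,g(Y).$$

*Proof.* Write $\theta=e^{(1-1/\alpha)\epsilon}$. The hypothesis also holds for $x=\bot$, since $\bot^*=\bot$ and $\theta\geq1$. For $m=1$, the hypothesis and the weighted AM–GM inequality give
$$\big(\mathbb E\,g(X)^\alpha\big)^{1/\alpha}\le\theta\,g(\bot)^{1-1/\alpha}\big(\mathbb E\,g(X^*)\big)^{1/\alpha}\le\theta\,\mathbb E\,g(Y).$$

For $m>1$, define $h(s)=\mathbb E\,g(s,Y_m)$ on $\overline{\mathcal X}^{\,m-1}$. Applying the case $m=1$ in the last coordinate gives
$$\mathbb E\,g(X)^\alpha\le\theta^\alpha\,\mathbb E\,h(X_1,\dots,X_{m-1})^\alpha .$$
The function $h$ is an average of functions that satisfy the hypothesis. This is where we need the hypothesis with another person in a witness state. The cone is convex, so $h$ satisfies the hypothesis too, and induction finishes the proof. ∎

*Proof of Theorem 2.3.1.* By Proposition 2.2.2(1), the lemma applies to $g=f(o\mid\cdot)$ for almost every $o$, with the nonrandom coordinates held fixed. This gives (2). Then
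$$\int\mathbb E\,f(o\mid X)^\alpha\,f_Q(o)^{1-\alpha}\,do\le e^{(\alpha-1)m\epsilon}\int f_Q(o)\,do,$$
which is (3). ∎

*Proof of Corollary 2.3.2.* Let $E_{z,o}$ be the set of datasets for which $E$ holds with view $(z,o)$. A union bound over $z$ and Hölder's inequality give
$$\Pr[E]\le\sum_z\int\mathbb E\big[f_z(o\mid X)\mathbf 1_{E_{z,o}}(X)\big]do\le p_0^{1-1/\alpha}\sum_z\int\big(\mathbb E\,f_z(o\mid X)^\alpha\big)^{1/\alpha}do .$$
Part 1 now follows from (2).

For part 2, (3) and Markov's inequality show that
$$\log\frac{f(W\mid X)}{f_Q(W)}\le m\epsilon+\frac{\log(2/\beta)}{\alpha-1}$$
except with probability $\beta/2$. Also $\mathbb E[f_Q(W)/\bar f(W)]\le1$, so this ratio is at most $2/\beta$ except with probability $\beta/2$. Combining the two bounds proves the claim. ∎

## Appendix D: Witnesses for Standard Mechanisms

*Proof of Theorem 3.1.5.* Fix an output, the records and the weights of everyone but person $i$. Let $f_t$ be the density when $w_i=t$. Convexity of $\log f_t+\rho t^2$ at the points $0,1,t$ gives
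$$f_1^t\le e^{\rho t(t-1)}f_0^{t-1}f_t\qquad(t\ge1).\tag{8}$$
Interpret $x^*$ as the record $x$ with weight $\alpha$. Then (8) with $t=\alpha$ is (1) with $\epsilon=\alpha\rho$.

For the sampled mechanism, let $\lambda_j$ be the $j$-th term of the sum in (4), and let $\Lambda=\sum_j\lambda_j$. Each person independently receives a weight:

- weight $0$ in state $\bot$;
- a Bernoulli$(p)$ weight in state $x$;
- weight $j$ with probability $\lambda_j/\Lambda$ in state $x^*$.

This extends the sampled mechanism. Now let $f_j$ be the density when $w_i=j$, averaged over the weights of the others. Inequality (8) survives the averaging, because it defines a convex cone. The three densities in (1) are $a=f_0$, $b=(1-p)f_0+pf_1$ and $c=\sum_j\lambda_jf_j/\Lambda$. Therefore
$$b^\alpha=\sum_j\binom\alpha jp^j(1-p)^{\alpha-j}f_1^jf_0^{\alpha-j}\le f_0^{\alpha-1}\sum_j\lambda_jf_j=\Lambda\,a^{\alpha-1}c .\qquad∎$$

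*Proof of Theorem 3.1.6.* The upper bound follows from Theorem 3.1.5, Proposition 2.2.2(3) and Theorem 2.3.1.

For the lower bound, let the records be uniform on $\{1,\dots,N\}$. In every step, person $i$ with record $j$ contributes the basis vector $e_{ij}\in\mathbb R^{nN}$. Let $P_0$ be the output distribution on the empty dataset. The likelihood ratio of input $x$ against $P_0$ is $\prod_iL_{i,x_i}$, where
$$L_{ij}=\prod_{t=1}^T\Big(1-p+p\,e^{(2o_{tij}-1)/(2\sigma^2)}\Big).$$
Under $P_0$ the $L_{ij}$ are i.i.d., and the binomial expansion gives $\mathbb E\,L_{ij}^\alpha=\Lambda^T=e^{(\alpha-1)\epsilon}$.

For any $Q$, let $D$ be the divergence in the statement. Hölder's inequality gives
$$e^{(1-1/\alpha)D}\ge\int\big(\mathbb E\,f(o\mid X)^\alpha\big)^{1/\alpha}do=\Big[\mathbb E_{P_0}\Big(\frac1N\sum_jL_{1j}^\alpha\Big)^{1/\alpha}\Big]^n .$$
By the strong law of large numbers and Fatou's lemma, the lower limit of the right side as $N\to\infty$ is at least $e^{(1-1/\alpha)n\epsilon}$. ∎

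## Appendix E: Adaptive Queries with Bounded Noise

Here $C_1,C_2,\dots$ are absolute constants. Let $\psi(u)=\cos^2(\pi u/2)\mathbf 1_{|u|\le1}$ and $h(u)=1/(\pi(1+u^2))$. For $0<\tau\le1$ put $F=\psi+\tau^2h$. Then $r=F/(1+\tau^2)$ is a positive probability density.

**Lemma E.1.** *Let $\xi$ be symmetric, with $\mathbb E\,\xi^2\le\tau^2$ and $\mathbb E\,\xi^4\le3\tau^4$. Then*
$$\int\psi(u)^2\exp\big(-\mathbb E\log r(u+\xi)\big)\,du\le e^{C_1\tau^2}.$$

*Proof.* The derivative $F'$ is Lipschitz with an absolute constant. Since $|\psi'|\le\pi\sqrt\psi$ and $|h'|\le h\le1$, we have $|F'|\le4\sqrt F$. So $\sqrt F$ is 2-Lipschitz.

Fix $u\in[-1,1]$ and write $A=F(u)$, so that $\tau^2/(2\pi)\le A\le2$. We bound
$$L(u)=\mathbb E\log\frac{A}{F(u+\xi)}.$$

For $|v|\le\sqrt A/4$ we have $F(u+v)\ge A/4$. Hence $(\log F)''\ge-C_2/A$ almost everywhere on this interval. Apply Taylor's theorem on the event $|\xi|\le\sqrt A/4$. The linear term vanishes by symmetry, so this event contributes at most $C_2\tau^2/A$ to $L(u)$.

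For every $v$ we have $F(u+v)\ge\tau^2/(3\pi(1+v^2))$, and so
$$\log\frac A{F(u+v)}\le\frac{3\pi A}{\tau^2}+v^2 .$$
The fourth moment gives $\Pr[|\xi|>\sqrt A/4]\le768\,\tau^4/A^2$. This event therefore contributes at most $2304\pi\tau^2/A+\tau^2$.

Altogether $L(u)\le C_3\tau^2/A$. The right side is at most $2\pi C_3$, so $e^{L(u)}\le1+C_4\tau^2/F(u)$. Using $\psi\le F$, the integral in the lemma is
$$(1+\tau^2)\int_{-1}^1\frac{\psi^2}Fe^{L}\le(1+\tau^2)(1+2C_4\tau^2).\qquad∎$$

*Proof of Theorem 3.2.1.* First suppose that $\ell=0$. Condition on the analyst's coins, so that $\phi_t$ is a function of $a_1,\dots,a_{t-1}$. Put $\omega=\gamma/2$ and $\tau^2=1/(n\omega^2)$, which is at most 1 for $C\ge4$. The transcript $o=(a_1,\dots,a_k)$ has density
$$f(o\mid x)=\prod_t\frac{\psi(u_t)}\omega,\qquad u_t=\frac1\omega\Big(a_t-\frac1n\sum_i\phi_t(x_i)\Big).$$

*A reference likelihood.* For $s\in(\mathcal X^*\cup\{\bot\})^n$, define the probability density
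$$R(o\mid s)=\prod_t\frac1\omega\,r\Big(\frac1\omega\Big(a_t-\frac2n\sum_{i:\,s_i=x_i^*\ne\bot}\phi_t(x_i)\Big)\Big).$$
For general $s\in\overline{\mathcal X}^{\,n}$, put $g_o(s)=\exp\mathbb E\log R(o\mid s')$. Here $s'$ replaces each coordinate of $s$ that lies in $\mathcal X$ by its witness or by $\bot$, using independent fair coins.

In each coordinate, $g_o(x,s_{-i})^2=g_o(\bot,s_{-i})\,g_o(x^*,s_{-i})$. Lemma C.1 with $\alpha=2$ and $\epsilon=0$ gives
$$\big(\mathbb E\,g_o(X)^2\big)^{1/2}\le\mathbb E\,R(o\mid Y),\tag{9}$$
and the right side integrates to 1 over $o$.

*Comparison with the mechanism.* For $x\in\mathcal X^n$,
$$g_o(x)=\prod_t\frac1\omega\exp\mathbb E\log r(u_t+\xi_t),\qquad\xi_t=\frac1{n\omega}\sum_i\zeta_i\phi_t(x_i),$$
where the $\zeta_i$ are independent uniform signs. For each fixed history, $\xi_t$ meets the conditions of Lemma E.1. Integrating out $a_k,a_{k-1},\dots,a_1$ in turn gives
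$$\int\frac{f(o\mid x)^2}{g_o(x)}\,do\le e^{C_1k\tau^2}.\tag{10}$$

*The failure probability.* Let $B_o$ be the set of samples on which some query determined by $o$ has an empirical mean more than $\gamma/2$ from its true mean. The noise never exceeds $\gamma/2$, so failure requires $X\in B_o$. For fixed $o$, Hoeffding's inequality gives $\Pr[X\in B_o]\le p_0=2ke^{-n\gamma^2/2}$.

Apply Cauchy–Schwarz with (10), and then again with (9):
$$\Pr[\text{failure}]\le e^{C_1k\tau^2/2}\Big(\int\mathbb E\big[g_o(X)\mathbf 1_{B_o}(X)\big]do\Big)^{1/2}\le e^{C_1k\tau^2/2}p_0^{1/4}.$$

With side information, a union bound over the $2^\ell$ analysts obtained by fixing it gives
$$\Pr[\text{failure}]\le2^\ell(2k)^{1/4}\exp\Big(\frac{2C_1k}{n\gamma^2}-\frac{n\gamma^2}8\Big).$$
This is at most $\beta$ when $n\gamma^2\ge C(\sqrt k+\ell+\log(1/\beta))$ and $C$ is large enough. ∎
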